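# A short proof of the ε-quadratic approximation for Volterra systems excited by discrete prolate spheroidal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete prolate spheroidal sequences (DPSSs) have been proposed as narrowband probes of nonlinear multiple-input multiple-output (MIMO) systems. The proposal rests on a theorem of Lepage and Ching: if the frequency responses of a Volterra system decay factorially with their order, the output spectrum under DPSS excitation is uniformly within some $\epsilon$ of its linear and quadratic parts. Here the theorem is proved by two applications of Hölder's inequality. The proof uses one of the three original hypotheses, requires no Taylor expansion, and does not rely on the numerically supported inequality assumed in the original argument. For a fixed system it gives an explicit $\epsilon=O\big(\sqrt W+(1-\lambda_{\min})^{3/2}\big)$, where $W$ is the half-bandwidth and $\lambda_{\min}$ is the smallest in-band energy fraction of the inputs. A supplementary estimate gives $\epsilon=O(\sqrt W)$ whenever $\lambda_{\min}$ is bounded away from zero. Approximate orthogonality of the output follows when the linear responses are Lipschitz in the band. The value of $\epsilon$ displayed in the original proof is shown by example to be invalid in general.

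## I. Introduction

The input used to probe a dynamical system determines which of its features can be seen at the output. When the feature of interest is a linear connection at a given frequency, a useful input is one that excites this connection while producing little nonlinear response. Lepage and Ching [1], motivated by simultaneous stimulation of several brain regions, proposed the DPSSs of Slepian [2] for this purpose.

Their main theorem [1, Theorem 1] states that every *exponential DPSS system* is *$\epsilon$-quadratic* for some $\epsilon>0$. The proof separates each Volterra response into in-band and out-of-band integrals, Taylor expands the in-band integral, and sums three series of error terms. One of its inequalities, [1, (32)], is supported by simulation and then assumed. In addition, the separation omits the regions in which some input frequencies are in-band and others are not.

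These steps can be avoided. If the multidimensional integral is first bounded by one-dimensional norms, the band needs to be separated from its complement in only one variable. The contributions of this paper are:

1. A short, complete proof of the theorem, with an explicit $\epsilon$, assuming only factorial decay of the suprema of the frequency responses (Lemma 1 and Theorem 1).
2. A proof that a bounded frequency response of order $q\ge2$ contributes $O(W^{(q-2)/2})$ to the output spectrum at fixed $\lambda_{\min}$, as asserted in [1, (37)] (Lemma 2).
3. An inner-product bound for systems whose linear responses are Lipschitz in the band (Lemma 3). It implies the orthogonality estimate [1, (59)] when $W\le 1/5$ and $\lambda_{\min}\ge0.9$.

The tools are classical. Bounding a Volterra series order by order is treated systematically by Boyd, Chua and Desoer [3]. Billings and Lang [4], [5] bound the output spectrum in terms of the generalized frequency responses and the input spectrum, and use this to truncate the series. The first step below, which replaces a frequency response by its supremum, follows their approach. Inequality (7) is Young's convolution inequality, and its derivation from Hölder's inequality is the textbook one [6, Ch. 4]. Young's inequality has been applied to Volterra convolutions in the time domain in [7], and Hölder's inequality to the spectra of quadratic outputs in [8]. What is added here is the observation that Young's inequality with exponent $q/(q-1)$ produces the powers of $W$ and $1-\lambda_{\min}$ sought in [1].

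Notation is fixed in Section II. Higher-order responses are bounded in Section III, and the theorem and the orthogonality estimate are proved in Section IV. Section V treats identification and Section VI concludes. Appendix A recalls the frequency-domain model. Appendices B and C compare the results with the constants in [1] and are not needed for the proof.

## II. Background & Preliminaries

The main parameters are listed in Table I. Frequencies lie on the circle $\mathbb T=\mathbb R/\mathbb Z$, represented by $[-\frac12,\frac12)$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb T)$.

**Table I. Key parameters**

| Symbol | Description |
|---|---|
| $N$, $W$ | Length and half-bandwidth of the DPSSs, $0<W<\frac12$ |
| $M$, $K$ | Number of input channels and of excited channels |
| $\lambda_{\min}$ | Smallest in-band energy fraction of the $K$ inputs |
| $\eta$ | Leakage amplitude, $\sqrt{1-\lambda_{\min}}$ |
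| $\Gamma^{(q)}_{m,*}$ | Supremum of the magnitudes of the order-$q$ frequency responses at output $m$ |
| $E(x)$ | $\sum_{q\ge3}x^q/q!=e^x-1-x-x^2/2$ |

### A. Discrete Prolate Spheroidal Sequences

Let $v^{(1)},\dots,v^{(K)}$ be the first $K$ DPSSs, and let $V_k(f)=\sum_t v^{(k)}_te^{-i2\pi ft}$. The sequences are real and vanish outside $\{0,\dots,N-1\}$. They are numbered so that $v^{(1)}$ has the largest fraction of its energy in $(-W,W)$ among all such sequences. By [2],

$$
\|V_k\|_2=1,\qquad \int_{-W}^{W}V_kV_{k'}^*\,df=\lambda_k\delta_{k,k'},\qquad 0<\lambda_k<1. \tag{1}
$$

They also satisfy the eigenfunction equation [2], which is used only in Lemma 2:

$$
\lambda_kV_k(f)=\int_{-W}^{W}D_N(f-f')V_k(f')\,df',\qquad D_N(x)=\sum_{t=0}^{N-1}e^{-i2\pi xt}. \tag{2}
$$

### B. Volterra Expansion of a Nonlinear MIMO System

As in [1], the system $\mathcal H$ is a Volterra series with zero constant term. Input channel $k$ receives $v^{(k)}$ for $k\le K\le M$, and the remaining channels receive zero. Output $m$ is

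$$
y_{m,t}=\sum_{q\ge1}y^{(q)}_{m,t},\qquad
y^{(q)}_{m,t}=\sum_{\mathbf k\in\{1,\dots,K\}^q}\ \sum_{\boldsymbol\tau}h^{(q)}_{m,\mathbf k,\boldsymbol\tau}\prod_{j=1}^q v^{(k_j)}_{t-\tau_j}. \tag{3}
$$

The kernel $h^{(q)}_{m,\mathbf k}$ has generalized frequency response $\Gamma^{(q)}_{m,\mathbf k}$, a bounded measurable function on $\mathbb T^q$. The supremum of $|\Gamma^{(q)}_{m,\mathbf k}|$ over all frequencies and all $\mathbf k$ is denoted $\Gamma^{(q)}_{m,*}$.

Let $H_f=\{\mathbf f\in\mathbb T^q:f_1+\dots+f_q=f\}$, with the measure $d\sigma=df_1\cdots df_{q-1}$. Any $q-1$ of the frequencies serve equally well as coordinates for $\sigma$, because exchanging $f_i$ for $f_q$ is a reflection of the circle. The output spectrum is (Appendix A)

$$
Y_m=\sum_{q\ge1}T_{m,q},\qquad
T_{m,q}(f)=\sum_{\mathbf k}\int_{H_f}\Gamma^{(q)}_{m,\mathbf k}(\mathbf f)\prod_{j=1}^qV_{k_j}(f_j)\,d\sigma . \tag{4}
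$$

In particular, $T_{m,1}=\sum_k\Gamma^{(1)}_{m,k}V_k$.

## III. Suppression of the Higher-Order Response

**Lemma 1 (Suppression).** *Let $q\ge2$ and $p=q/(q-1)$. For every $m$ and $f$,*

$$
|T_{m,q}(f)|\le M^q\,\Gamma^{(q)}_{m,*}\max_k\|V_k\|_p^q, \tag{5}
$$

*and for every $k\le K$,*

$$
\|V_k\|_p^q\le 2^{q-2}\left[(2W)^{(q-2)/2}+\eta^q\right]. \tag{6}
$$

*Proof.* For nonnegative functions $g_1,\dots,g_q$ on $\mathbb T$, the relation $p(q-1)=q$ gives

$$
\prod_{j}g_j(f_j)=\prod_{i=1}^q\Big(\prod_{j\ne i}g_j(f_j)^p\Big)^{1/q}.
$$

Apply Hölder's inequality on $H_f$ to these $q$ factors, and integrate the $i$th factor in the coordinates $(f_j)_{j\ne i}$. The result is

$$
\int_{H_f}\prod_jg_j(f_j)\,d\sigma\le\prod_{i=1}^q\prod_{j\ne i}\|g_j\|_p^{p/q}=\prod_j\|g_j\|_p. \tag{7}
$$

The sum over $\mathbf k$ in (4) has at most $M^q$ terms, so the choice $g_j=|V_{k_j}|$ proves (5).

For any $1\le p\le2$, Hölder's inequality gives $\int_A|V_k|^p\le|A|^{1-p/2}\big(\int_A|V_k|^2\big)^{p/2}$. Take $A$ to be the band and then its complement. By (1),

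$$
\|V_k\|_p^p\le(2W)^{1-p/2}+(1-\lambda_k)^{p/2}. \tag{8}
$$

Raising (8) to the power $q/p=q-1$ and using $(a+b)^{q-1}\le2^{q-2}(a^{q-1}+b^{q-1})$ proves (6). ∎

Lemma 1 is all that the theorem of [1] requires. It is also asserted in [1, (37)] that $T_{m,q}=O(W^{(q-2)/2})$ at fixed $\lambda_{\min}$. This does not follow from (6) or from [1, (36)], since in both the leakage term fails to vanish with $W$. It does follow from (5) and the next estimate.

**Lemma 2 (Suppression at Fixed Concentration).** *For $q\ge2$, $p=q/(q-1)$, and every $N$ and $k$,*

$$
\|V_k\|_p^q\le(2q)^{q-1}\lambda_k^{-q/2}(2W)^{(q-2)/2}. \tag{9}
$$

*Proof.* If $2W\le|f|\le\frac12$ and $|f'|\le W$, then $f-f'$ is at distance at least $|f|/2$ from $\mathbb Z$. Hence $|D_N(f-f')|\le|\sin\pi(f-f')|^{-1}\le1/|f|$. Since $\int_{-W}^W|V_k|\le\sqrt{2W\lambda_k}$, equation (2) gives $|V_k(f)|\le\sqrt{2W/\lambda_k}\,/|f|$ for these $f$. Using Hölder's inequality on $|f|<2W$ and $1/(p-1)=q-1$,

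$$
\|V_k\|_p^p\le(4W)^{1-p/2}+2\Big(\frac{2W}{\lambda_k}\Big)^{p/2}\int_{2W}^\infty f^{-p}\,df
\le 2q\,\lambda_k^{-p/2}(2W)^{1-p/2}.
$$

Raise this to the power $q-1$. ∎

## IV. Quadratic Approximation and Orthogonality of the Response

The following two notions are from [1].

**Definition 1 (Exponential DPSS System).** $\mathcal H$ is an *exponential DPSS system* if, for some $\alpha>0$ and all $q$ and $m$,

$$
\Gamma^{(q)}_{m,*}\le\alpha^q/q!, \tag{10}
$$

and two further bounds hold. These are a bound $\beta^q/q!$ on the frequency responses at $f_1=\dots=f_{q-1}=0$, and a bound $\gamma^q/q!$ on an in-band average of their gradients [1, (27), (40)]. Only (10) is used in this section.

**Definition 2 ($\epsilon$-Quadratic System).** $\mathcal H$ is *$\epsilon$-quadratic* if, under the DPSS input above, $|Y_m(f)-T_{m,1}(f)-T_{m,2}(f)|\le\epsilon$ for all $m$ and $f$.

**Theorem 1 (Exponential DPSS Systems Are $\epsilon$-Quadratic).** *Suppose $\mathcal H$ satisfies (10), as every exponential DPSS system does. Then the series for $Y_m$ converges absolutely and uniformly, and $\mathcal H$ is $\epsilon$-quadratic with*

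$$
\epsilon=\frac{E\big(2\alpha M\sqrt{2W}\big)}{8W}+\frac{E(2\alpha M\eta)}{4}. \tag{11}
$$

*If $x=2e\alpha M\sqrt{2W/\lambda_{\min}}<1$, then $\mathcal H$ is also $\epsilon$-quadratic with*

$$
\epsilon=\frac{x^3}{12W(1-x)}. \tag{12}
$$

*Proof.* By Lemma 1 and (10),

$$
|T_{m,q}(f)|\le\frac{(2\alpha M)^q}{4\,q!}\left[(2W)^{(q-2)/2}+\eta^q\right].
$$

The sum of the right-hand side over $q\ge3$ is (11). For the supplementary bound, (5), (9), (10) and $q^q/q!\le e^q$ give $|T_{m,q}(f)|\le x^q/(4qW)$. The sum of this over $q\ge3$ is at most (12). ∎

**Remark 1 (Size of $\epsilon$).** Since $E(x)\le x^3e^x/6$, the value (11) is at most

$$
\tfrac13(\alpha M)^3e^{2\alpha M}\left[\sqrt{2W}+(1-\lambda_{\min})^{3/2}\right].
$$

The value (12) is $O(\sqrt W)$ as $W\to0$, uniformly in $N$, when $\alpha$ and $M$ are fixed and $\lambda_{\min}$ is bounded away from zero.

The statement of the theorem in [1] does not specify $\epsilon$. Its proof arrives at the series [1, (41)], whose sum is

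$$
\frac{E\big(\beta M\sqrt{2W}\big)}{2W}+V_*\,E(\alpha M\eta)+\frac{E\big(\sqrt2\,\gamma MW^{3/2}\big)}{\sqrt2\,W^2},
\qquad V_*=\max_k\|V_k\|_\infty. \tag{13}
$$

Equation (11) has the same powers of $W$ and $\eta$ as the first two terms, with $2\alpha$ in place of $\beta$ and $\alpha$. The factor $V_*$ and the third term are absent. Some change is unavoidable, since (13) is not a valid bound (Appendix C). A valid estimate that retains the in-band quantities is given in Appendix B.

**Remark 2 (Linear Response in the Time Domain).** By (8) with $p=1$, and by $\|V_k\|_1\le\|V_k\|_2$,

$$
\|V_k\|_1\le\rho_k:=\min\left\{1,\ \sqrt{2W}+\sqrt{1-\lambda_k}\right\}.
$$

Let $\rho=\max_k\rho_k$. Equation (15) below gives $|y^{(q)}_{m,t}|\le\Gamma^{(q)}_{m,*}(M\rho)^q$. Under (10), therefore, $|y_{m,t}-y^{(1)}_{m,t}|\le e^{\alpha M\rho}-1-\alpha M\rho$. For a fixed system this is $O(W+1-\lambda_{\min})$.

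The orthogonality of the response is measured by $I_{m,k}=\int_{\mathbb T}Y_mV_k^*\,df$, the inner product of output $m$ with input $k$.

**Lemma 3 (Approximate Orthogonality).** *Let $\mathcal H$ be $\epsilon$-quadratic and let $k\le K$. Then $I_{m,k}$ differs from $\int_{\mathbb T}(T_{m,1}+T_{m,2})V_k^*\,df$ by at most $\rho_k\epsilon$. If also $|\Gamma^{(1)}_{m,l}(f)-\Gamma^{(1)}_{m,l}(0)|\le L_m|f|$ for all $l$ and all $|f|<W$, then*

$$
\left|I_{m,k}-\lambda_k\Gamma^{(1)}_{m,k}(0)\right|\le
WML_m+M\Gamma^{(1)}_{m,*}\eta^2+\rho_k\left(M^2\Gamma^{(2)}_{m,*}+\epsilon\right). \tag{14}
$$

*Proof.* The first claim follows from $\|V_k\|_1\le\rho_k$. By (5) with $q=p=2$, $|T_{m,2}|\le M^2\Gamma^{(2)}_{m,*}$. Thus $Y_m-T_{m,1}$ contributes at most the last term of (14).

It remains to treat $\sum_l\int_{\mathbb T}\Gamma^{(1)}_{m,l}V_lV_k^*\,df$. By the Cauchy–Schwarz inequality, the out-of-band part is at most $M\Gamma^{(1)}_{m,*}\eta^2$ in magnitude. In the band, replacing $\Gamma^{(1)}_{m,l}(f)$ by $\Gamma^{(1)}_{m,l}(0)$ changes the sum by at most $WML_m$. By (1), what is left equals $\lambda_k\Gamma^{(1)}_{m,k}(0)$. ∎

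Taking $L_m$ to be the in-band supremum of the derivatives gives [1, (59)], except that $\epsilon$ is multiplied by $\rho_k$ rather than $\sqrt{\lambda_{\min}}$. If $W\le1/5$ and $\lambda_{\min}\ge0.9$, then $\rho_k\le\sqrt{0.4}+\sqrt{0.1}=\sqrt{0.9}\le\sqrt{\lambda_{\min}}$, so (14) implies that estimate. The factor $\sqrt{\lambda_{\min}}$ is not valid without some restriction (Appendix C).

## V. Linear Narrowband Identification

Lemma 3 supplies a threshold for the inner-product detector of [1] when the output is observed without noise. Let $\Delta$ be the right-hand side of (14). If $\Gamma^{(1)}_{m,k}(0)=0$, then $|I_{m,k}|\le\Delta$. If $\lambda_k|\Gamma^{(1)}_{m,k}(0)|>2\Delta$, then $|I_{m,k}|>\Delta$. Both statements hold with all $K$ channels excited simultaneously. For a fixed system satisfying (10), with Lipschitz linear responses, $\Delta=O(\sqrt W+\eta)$.

**Remark 3 (Modulated Input).** The spectrum of $v^{(k)}_t\cos(2\pi f_0t)$ is the average of two translates of $V_k$, so its $L^p$ norms do not exceed those of $V_k$. Theorem 1 therefore holds with the same constants for DPSSs modulated to any carrier $f_0$.

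## VI. Discussion & Conclusions

The theorem of Lepage and Ching follows from two facts. The order-$q$ response is controlled by the $L^{q/(q-1)}$ norms of the input spectra. For $q\ge3$ these norms are small when a unit of energy is concentrated on a short interval. For $q=2$ the relevant norm is the square root of the energy itself, which explains why the quadratic term is retained.

The bound (11) uses only the energy and the concentration of the inputs. The orthogonality of the DPSSs enters in Lemma 3, and their eigenfunction equation enters only in the refinement (12). As in [1], the results presuppose a Volterra representation. They are absolute bounds for unit-energy inputs, and their constants are not claimed to be optimal.

## Appendix A. The Frequency-Domain Representation

By definition, $h^{(q)}_{m,\mathbf k,\boldsymbol\tau}=\int_{\mathbb T^q}\Gamma^{(q)}_{m,\mathbf k}(\mathbf f)e^{i2\pi\mathbf f\cdot\boldsymbol\tau}\,d\mathbf f$. The inputs have finite support, so the sum over $\boldsymbol\tau$ in (3) is finite and may be taken inside this integral:

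$$
y^{(q)}_{m,t}=\sum_{\mathbf k}\int_{\mathbb T^q}\Gamma^{(q)}_{m,\mathbf k}(\mathbf f)\prod_{j}V_{k_j}(f_j)e^{i2\pi f_jt}\,d\mathbf f
=\int_{\mathbb T}T_{m,q}(f)e^{i2\pi ft}\,df. \tag{15}
$$

Under (10), the uniform convergence in Theorem 1 permits summation over $q$. Hence $Y_m$ is the Fourier transform of $y_m$.

## Appendix B. An Estimate Retaining the In-Band Response

Fix $m$, $f$ and $q\ge2$. On the cube $C=(-W,W)^{q-1}$, let $G_{\mathbf k}(\mathbf x)=\Gamma^{(q)}_{m,\mathbf k}(\mathbf x,f-\sum_jx_j)$. Suppose that each $G_{\mathbf k}$ is continuously differentiable, and that for all $\mathbf k$ and all $\mathbf x\in C$,

$$
|G_{\mathbf k}(\mathbf 0)|\le b_q,\qquad \int_0^1|(\nabla G_{\mathbf k})(s\mathbf x)|\,ds\le d_q.
$$

The numbers $b_q$ and $d_q$ play the roles of $\beta^q/q!$ and $\gamma^q/q!$ in [1]. With $p=q/(q-1)$,

$$
|T_{m,q}(f)|\le M^q\Big[\big(b_q+W\sqrt{q-1}\,d_q\big)(2W)^{(q-2)/2}+(q-1)\,\eta\,\Gamma^{(q)}_{m,*}\max_k\|V_k\|_p^{q-1}\Big]. \tag{16}
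$$

To prove this, note that $|G_{\mathbf k}|\le b_q+W\sqrt{q-1}\,d_q$ on $C$. In the integral of $\prod_j|V_{k_j}(f_j)|$ over $C$, integrate first in $f_{q-1}$. By the Cauchy–Schwarz inequality, the last two factors contribute at most $1$, and each remaining variable contributes at most $\sqrt{2W}$. The integral is therefore at most $(2W)^{(q-2)/2}$, which is the inequality [1, (32)] assumed in the original proof.

Outside $C$, at least one of $f_1,\dots,f_{q-1}$ is out of band. For each of these $q-1$ possibilities, apply (7) with the corresponding factor restricted to the complement of the band, where its $L^p$ norm is at most $\eta$. This gives the last term of (16).

## Appendix C. Two Constants in the Original Estimates

**The value of $\epsilon$.** The closed form [1, (42)] subtracts $x^2$ instead of $x^2/2$ from each exponential, and so is negative for small positive $\alpha,\beta,\gamma$. Correcting this misprint gives (13), which also fails, even as $W\to0$ and $\lambda_{\min}\to1$.

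Take $M=K=1$ and the input $u=v^{(1)}$, with

$$
y_t=c\,(u_{t-1}-u_{t-1-N})^4,\qquad c=N^{8/5},\qquad W=N^{-3/5}.
$$

The only nonzero frequency response is $c\prod_{j=1}^4e^{-i2\pi f_j}(1-e^{-i2\pi Nf_j})$. It is bounded by $16c$, vanishes when $f_1=0$, and has gradient $O(cN)$. The system is therefore an exponential DPSS system with $\alpha=O(N^{2/5})$, $\beta=0$ and $\gamma=O(N^{13/20})$. The two delayed copies of $u$ have disjoint supports, so

$$
Y(0)=2c\sum_tu_t^4\ge2c/N=2N^{3/5}.
$$

To bound $\eta$, use the standard comparison with a taper. Let $s_t=\min(t+1,N-t)$ for $0\le t<N$ and $s_t=0$ otherwise, and let $S$ be its Fourier transform. Its energy is of order $N^3$, and

$$
16W^2\int_{|f|>W}|S|^2df\le\int_{\mathbb T}4\sin^2(\pi f)\,|S|^2df=\sum_t(s_t-s_{t-1})^2\le N+1.
$$

Since $v^{(1)}$ is at least as concentrated as $s$, it follows that $\eta=O(1/(NW))=O(N^{-2/5})$. Also $V_*\le\sqrt N$.

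Thus $\alpha\eta=O(1)$ and $\gamma W^{3/2}=O(N^{-1/4})$. The three terms of (13) are respectively $0$, $O(N^{1/2})$ and $O(N^{9/20})$. For large $N$ their sum is smaller than $Y(0)$, although the linear and quadratic responses vanish.

**The factor $\sqrt{\lambda_{\min}}$.** Take $N=2$ and $M=K=1$, so that $v^{(1)}=(1,1)/\sqrt2$ and $\lambda_1=2W+\sin(2\pi W)/\pi\le4W$. The system $y_t=u_{t-1}^3$ has no linear or quadratic part and is $1$-quadratic for every $W$. Its inner product with the input is $I_{1,1}=1/4$, whereas the right-hand side of [1, (59)] is $\sqrt{\lambda_1}$, which tends to zero with $W$.

## References

[1] K. Q. Lepage and S. Ching, "On the output of nonlinear systems excited by discrete prolate spheroidal sequences," arXiv:1311.4938. Equation numbers refer to the arXiv text.

[2] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty—V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, pp. 1371–1430, 1978.

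[3] S. Boyd, L. O. Chua, and C. A. Desoer, "Analytical foundations of Volterra series," *IMA J. Math. Control Inform.*, vol. 1, no. 3, pp. 243–282, 1984.

[4] S. A. Billings and Z.-Q. Lang, "A bound for the magnitude characteristics of nonlinear output frequency response functions, Part 1: Analysis and computation," ACSE Research Report 571, University of Sheffield, 1995.

[5] S. A. Billings and Z.-Q. Lang, "Truncation of nonlinear system expansions in the frequency domain," ACSE Research Report 633, University of Sheffield, 1996.

[6] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. Providence, RI: American Mathematical Society, 2001.

[7] T. Li, G. Zhou, Y. Qiu, and Q. Zhao, "Toward understanding convolutional neural networks from Volterra convolution perspective," arXiv:2110.09902, 2021.

[8] B. Hillebrecht, "L2-L2-gain bounds for quadratic output systems," arXiv:2607.00552, 2026.
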